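\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}} \def\R{\mathbb{R}} \def\dD{\mathbb{D}}
\def\sU{\mathscr{U}} \def\sY{\mathscr{Y}} \def\sA{\mathscr{A}}
\def\cB{\mathcal{B}} \def\cE{\mathcal{E}} \def\cF{\mathcal{F}} \def\cG{\mathcal{G}}
\def\cL{\mathcal{L}} \def\cM{\mathcal{M}} \def\cN{\mathcal{N}} \def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}} \def\cS{\mathcal{S}} \def\cV{\mathcal{V}} \def\cW{\mathcal{W}}
\def\bfa{\mathbf{a}} \def\bfb{\mathbf{b}} \def\mE{\mathsf{E}} \def\mH{\mathsf{H}}
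\def\D{\Delta} \def\ka{\kappa} \def\e{\varepsilon} \def\f{\varphi}
\def\lan{\langle} \def\ran{\rangle} \def\les{\leqslant} \def\ges{\geqslant}
\def\h{\widehat} \def\ti{\tilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Mean-Field Linear-Quadratic Controls with Random Coefficients:\\
An Asymptotically Sharp Threshold for Na\"{\i}ve Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
This paper studies na\"{\i}ve solutions of mean-field linear-quadratic problems with bounded random coefficients and the standard positivity conditions, where the conditional expectation appears only in the terminal cost. With deterministic coefficients a na\"{\i}ve solution always exists. We show that this fails with random coefficients. Suppose that the weight of the conditional expectation is deterministic and at most $\ka$ times the terminal state weight. Then the supremum of those $\ka$ that guarantee existence in state dimension $n$ is $(\pi^4/4+o(1))/\log^2n$, even if expectation terms of arbitrary size are allowed. For a controller who optimizes $N$ times, the same threshold, with $N$ in place of $n$, separates a worst-case cost ratio tending to one from a ratio of at least $\exp(N^{\epsilon})$.

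\medskip
\noindent{\bf Key words.} mean-field, linear-quadratic, random coefficients, time-inconsistency, na\"{\i}ve solution, Hilbert matrix.

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49N80, 93E20, 60G46, 47B35.

\section{Introduction}

Let $W(\cdot)$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented filtration $\{\cF_t\}_{t\ges0}$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. Given $t\in[0,T)$ and $\xi\in L^2_{\cF_t}(\Omega;\R^n)$, consider the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(s)&=\{AX+\ti A\E[X]+Bu\}ds+\{CX+\ti C\E[X]+Du\}dW(s),\quad s\in[t,T],\\
X(t)&=\xi,
\end{aligned}\right.
\end{equation}
and the cost functional
\begin{align}
J(t,\xi;u)=\E\Big[&\int_t^T\big(\lan QX,X\ran+\lan\ti Q\E[X],\E[X]\ran+\lan Ru,u\ran\big)ds+\lan GX(T),X(T)\ran\nonumber\\
&+\lan\bar G\E_t[X(T)],\E_t[X(T)]\ran+\lan\ti G\E[X(T)],\E[X(T)]\ran\Big].\label{cost}
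\end{align}
The control $u$ ranges over the space $\sU[t,T]$ of progressively measurable, square-integrable $\R^m$-valued processes. All the data except $\bar G$ may be random.

\medskip
{\bf Problem (MF-SLQ).} Given $(t,\xi)$, minimize $J(t,\xi;u)$ over $u\in\sU[t,T]$.
\medskip

The term with $\E_t$ makes this problem time-inconsistent in general. Following Strotz \cite{Strotz}, one distinguishes three controllers. The {\it pre-committed} controller keeps the plan made at time $0$. The {\it equilibrium} controller anticipates later changes of plan. The {\it na\"{\i}ve} controller does not anticipate them, and solves the problem afresh at each date of a partition. In continuous time, the {\it na\"{\i}ve solution} is the limit as the mesh tends to zero. This formulation is due to Chen--Zhou \cite{ChenZhou}, who identified the limit for the Markowitz model with deterministic market coefficients.

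For deterministic coefficients, pre-committed and equilibrium solutions of mean-field linear-quadratic problems were constructed by Yong \cite{Yong13,Yong17}. Wang--Yong \cite{WY} combined $\E$ and $\E_t$ in one model, in which $\E_t$ may also enter the dynamics and the running cost. They proved that the na\"{\i}ve solution exists for all bounded deterministic data under the standard positivity conditions \cite[Theorem 2.9]{WY}, and they listed random coefficients among the possible extensions \cite[Section 6]{WY}. The optimization problem with random coefficients and expectation terms has been studied by Xiong--Xu \cite{XiongXu}, Shao--Xu--Zhang \cite{SXZ}, and Wei--Yong \cite{WeiYong}. We know of no earlier result on the existence of the na\"{\i}ve limit in this setting.

Na\"{\i}ve behavior is known to be inefficient in other models. Zhang \cite{Zhang} gave a Pareto-dominated na\"{\i}ve strategy in continuous time. For present-biased agents on graphs, Kleinberg--Oren \cite{KO} found exponential cost ratios; see also \cite{KOR}.

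In this paper we determine how far the existence theorem of \cite{WY} extends to \eqref{state}--\eqref{cost}. We keep boundedness and the positivity conditions, and we measure the time-inconsistency by a number $\ka$ with $\bar G\les\ka G$. Our results are the following.

\begin{enumerate}[(i)]
\item Let $c>\pi^4/4$, let $n$ be large, and let $\ka\ges c/\log^2n$. There is a problem in dimension $n$, with $G=I$ and $\bar G=\ka I$, in which the zero control costs at most $1+\ka$, while the na\"{\i}ve cost tends to infinity as the mesh tends to zero. Only $A$ is random in this example.

\item Let $c<\pi^4/4$, let $n$ be large, and let $\ka\les c/\log^2n$. Then every problem in dimension $n$ has a na\"{\i}ve solution. No smallness is required of the horizon, the other coefficients, or the expectation terms.

\item Let the controller optimize $N$ times, with $\ka=c/\log^2N$ and no restriction on the dimension. The worst ratio of the na\"{\i}ve cost to the pre-committed cost tends to $1$ if $c<\pi^4/4$. It is eventually at least $\exp(N^\epsilon)$, for some $\epsilon>0$, if $c>\pi^4/4$.
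\end{enumerate}

The logarithm has the same origin as the dimensional growth of matrix paraproducts and of the matrix Carleson embedding; see Katz \cite{Katz}, Nazarov--Treil--Volberg \cite{NTV}, Nazarov--Pisier--Treil--Volberg \cite{NPTV}, and Mei \cite{Mei}. From this literature we borrow the use of Hilbert-type matrices and of random signs that turn conditional expectations into triangular truncations. Those works estimate the norm of a linear operator. Here we must decide whether a feedback loop is stable, and we need two further arguments. For the example we construct an exponentially growing sequence of successively optimal plans. For existence we combine a monotonicity property of saddle points with an inequality for entire functions. Both lead to the first zero of $\cos(\pi^{-1}\sqrt\ka\log n)$.

Section \ref{sec:main} states the results, and Section \ref{sec:example} constructs the example. Section \ref{sec:saddle} represents the na\"{\i}ve controls by operators, and Section \ref{sec:conv} proves their convergence. Two deterministic lemmas are proved in the Appendix.

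\section{The Main Results}\label{sec:main}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm. The standard basis vectors are $e_j$, logarithms are natural, and $\sU=\sU[0,T]$. We use the following assumptions.

\medskip
\noindent{\bf (H1)} The processes $A,\ti A,B,C,\ti C,D$ are bounded and progressively measurable.

\medskip
\noindent{\bf (H2)} The processes $Q,\ti Q,R$ are bounded and progressively measurable, $G,\ti G$ are bounded and $\cF_T$-measurable, and $\bar G$ is deterministic. All are symmetric and positive semi-definite, and $R$ is uniformly positive definite.

\medskip
Under (H1)--(H2), equation \eqref{state} is well-posed by the usual contraction argument, and $u\mapsto J(t,\xi;u)$ is continuous and uniformly convex. Hence every initial pair has a unique optimal control.

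\begin{definition}\label{def:naive}
Let $x\in\R^n$, and let $\D=\{0=t_0<\dots<t_N=T\}$ be a partition with mesh $\|\D\|$. The {\it na\"{\i}ve control} $\h u_\D$ and its state $\h X_\D$, with $\h X_\D(0)=x$, are defined recursively: on $[t_k,t_{k+1})$, the control $\h u_\D$ agrees with the optimal control for $(t_k,\h X_\D(t_k))$. A {\it na\"{\i}ve solution exists at $x$} if $\h u_\D$ converges in $\sU$ as $\|\D\|\to0$.
\end{definition}

This is the convergence required in \cite[Definition 2.8]{WY}. We do not prescribe a feedback form for the limit.

\subsection{Non-existence of Na\"{\i}ve Solutions}

\begin{theorem}\label{thm:example}
Let $c>\pi^4/4$ and $p\in(0,2]$. There is an $n_0$ such that the following holds for all $n\ges n_0$, $\ka\ges c/\log^2n$ and $T>0$. There exist a bounded, progressively measurable, skew-symmetric $n\times n$ process $A$, a bounded deterministic function $D$, and a constant $\rho>0$, such that the problem
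\begin{equation}\label{example}
\begin{gathered}
dX=AXds+Du\,dW,\\
J(t,\xi;u)=\E\Big[\rho\int_t^T|u|^2ds+|X(T)|^2+\ka\big|\E_t[X(T)]\big|^2\Big],
\end{gathered}
\end{equation}
with initial state $x=e_1$, satisfies
\begin{equation}\label{blowup}
\lim_{\|\D\|\to0}\E\int_0^T|\h u_\D|^2ds=\infty,\qquad
\lim_{\|\D\|\to0}\E|\h X_\D(T)|^p=\infty.
\end{equation}
\end{theorem}

Thus the na\"{\i}ve controls do not converge, even weakly, along any sequence of partitions whose mesh tends to zero. Since $A$ is skew-symmetric, the zero control keeps $|X|=1$ and costs at most $1+\ka$. The proof is given in Section \ref{sec:example}.

\subsection{Existence of Na\"{\i}ve Solutions}

\begin{theorem}\label{thm:exist}
Call a pair $(\ka,r)$, with $\ka>0$ and $r\in\{1,2,\dots\}$, {\rm admissible} if a na\"{\i}ve solution exists at every initial state whenever {\rm(H1)--(H2)} hold and
\begin{equation}\label{kr}
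\bar G\les\ka G\quad\hbox{a.s.},\qquad \operatorname{rank}\bar G\les r.
\end{equation}
For each $r$, the pair $(\ka,r)$ is admissible for all sufficiently small $\ka$. For each $c\in(0,\pi^4/4)$, the pair $(c/\log^2r,r)$ is admissible for all sufficiently large $r$.
\end{theorem}

The proof is given in Section \ref{sec:conv}. Taking $r=n$ and using Theorem \ref{thm:example}, we obtain the threshold.

\begin{corollary}
Let $\ka^*(n)$ be the supremum of those $\ka$ for which every problem in dimension $n$ satisfying {\rm(H1)--(H2)} and $\bar G\les\ka G$ has a na\"{\i}ve solution at every initial state. Then $\ka^*(n)>0$ for all $n$, and
$$
\lim_{n\to\infty}\ka^*(n)\log^2n=\frac{\pi^4}{4}.
$$
\end{corollary}

\begin{remark}
The example has no expectation terms, whereas Theorem \ref{thm:exist} allows arbitrary ones. So they do not affect the asymptotic threshold. The reason, as Section \ref{sec:conv} shows, is that they are Hilbert--Schmidt perturbations. Non-existence is also not confined to high dimensions: Remark \ref{rem:two} shows that $\ka^*(n)<\infty$ for every $n\ges2$.
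\end{remark}

\subsection{The Cost of Finitely Many Revisions}

Let $\Pi(\ka,N)$ be the supremum of
$$
\frac{J(0,x;\h u_\D)}{\inf_{u\in\sU}J(0,x;u)}
$$
over all dimensions, all data satisfying (H1)--(H2) and $\bar G\les\ka G$, all partitions with $N$ intervals, and all $x$ for which the denominator is positive.

\begin{theorem}\label{thm:price}
{\rm(i)} If $0<c<\pi^4/4$, then $\Pi(c/\log^2N,N)=1+O(1/\log^2N)$ as $N\to\infty$.

{\rm(ii)} If $c>\pi^4/4$, there is an $\epsilon>0$ such that $\Pi(c/\log^2N,N)\ges\exp(N^\epsilon)$ for all large $N$.
\end{theorem}

Part (ii) is proved in Section \ref{sec:example}, and part (i) in Section \ref{sec:saddle}.

\section{Construction of the Counterexample}\label{sec:example}

For an integer $b\ges2$, set
\begin{equation}\label{kernel}
h_0=0,\qquad h_s=\frac{(1-|s|/b)^+}{\pi s},\quad s\in\mathbb Z\setminus\{0\}.
\end{equation}
The function $\sum_sh_se^{{\rm i}s\tau}$ is a Fej\'er mean of ${\rm i}(\pi-\tau)/\pi$, $0<\tau<2\pi$, so its modulus is at most $1$. Hence $\mH=(h_{j-l})_{1\les l,j\les m}$, with row index $l$, satisfies $\|\mH\|\les1$ for every $m$.

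The following lemma is proved in Appendix A1.

\begin{lemma}\label{lem:growth}
Let $(b,\ka)$ run through a sequence with $b\to\infty$ and $\pi^{-1}\sqrt\ka\log b\to\omega\in(\pi/2,\pi)$. There is a $c_1>0$ such that, far enough along the sequence, one can find $\zeta\ges1+c_1/b$ and real numbers $\f^k_j$, $j,k\in\mathbb Z$, satisfying
\begin{align}
\f^k_j&=\zeta^j,&&j\les k+1,\label{plan1}\\
\f^k_j&=-\ka\sum_{l\les k}h_{j-l}\sum_ih_{i-l}\f^k_i,&&j>k.\label{plan2}
\end{align}
\end{lemma}

One should think of $\f^k$ as the plan made after $k$ decisions. Equation \eqref{plan2} is its optimality condition when only the first $k$ rows of $\mH$ are penalized. Equation \eqref{plan1} says that the decisions actually carried out grow exponentially. We now realize this recursion in \eqref{example} and repeat it a random number of times.

\medskip
{\bf Reduction to a martingale equation.}
By Brownian scaling we may take $T=3$. Let $m=\lfloor n/2\rfloor$. If $n$ is odd, the last coordinate is left idle, so we describe only the first $2m$ coordinates.

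Let $S\subset[0,1)$ be a Borel set, and let $\eta$ be an $\cF_1$-measurable $m\times m$ matrix with $\|\eta\|\les1$. Both will be chosen below. With $\varsigma=\operatorname{sgn}(W(2)-W(1))$, the matrix
$$
\mathcal O=\begin{pmatrix}\eta&-\varsigma(I-\eta\eta^\top)^{1/2}\\ \varsigma(I-\eta^\top\eta)^{1/2}&\eta^\top\end{pmatrix}
$$
is orthogonal. Its determinant is $1$, as one sees by deforming $\eta$ to $I$. So it has an $\cF_2$-measurable skew-symmetric logarithm of norm at most $\pi$. Put
$$
A(s)={\bf1}_{[2,3]}(s)\log\mathcal O,\qquad D(s)={\bf1}_S(s)\begin{pmatrix}I_m\\0\end{pmatrix}.
$$
On $[0,2]$ the state has the form $X=(Z,0)$, where $dZ={\bf1}_Su\,dW$. Moreover,
$$
|X(3)|=|Z(1)|,\qquad \E_t[X(3)]=(\E_t[\eta Z(1)],0),\quad t\les1.
$$
Optimal controls vanish outside $S$, so we consider only such controls. Let $L$ be ${\bf1}_S$ times the integrand in the martingale representation of $\eta(t):=\E_t[\eta]$, and set
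$$
\Sigma(t)=\E_t\int_t^1LL^\top ds,\qquad \ka'=\frac{\ka}{1+\rho}.
$$
The process $\Sigma$ is continuous, and $0\les\Sigma\les I$. For $t\les1$ the cost equals
$$
\E\Big[|Z(t)|^2+(1+\rho)\int_t^1|u|^2ds+\ka\Big|\eta(t)Z(t)+\E_t\int_t^1Lu\,ds\Big|^2\Big].
$$
If $q$ denotes the vector in the last square, the optimality condition is $u=-\ka'L^\top q$. Then $q=\eta(t)Z(t)-\ka'\Sigma(t)q$, and the optimal control is
\begin{equation}\label{opt}
u(s)=-\ka'L(s)^\top[I+\ka'\Sigma(t)]^{-1}\eta(t)Z(t),\qquad s\ges t.
\end{equation}
Therefore the na\"{\i}ve state $\h Z_\D$ is exactly the Euler scheme for
\begin{equation}\label{limitSDE}
dZ=-\ka'L^\top[I+\ka'\Sigma(s)]^{-1}\eta(s)Z\,dW,\qquad Z(0)=e_1.
\end{equation}
This is a linear equation with a bounded continuous adapted coefficient, driven by the continuous martingale $\int L^\top dW$. Its Euler schemes converge to $Z$ uniformly in probability \cite[Section V.4]{Protter}. Also $\E\int_0^T|\h u_\D|^2ds=\E|\h Z_\D(1)|^2-1$. By Fatou's lemma, \eqref{blowup} will follow from
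\begin{equation}\label{goal}
\E|Z(1)|^p=\infty.
\end{equation}

\medskip
{\bf The rounds.}
Choose $c'$ with $\pi^4/4<c'<\min\{c,\pi^4\}$, and then $\alpha,\theta\in(0,1)$ so that
$$
\omega:=\alpha\theta\sqrt{c'}/\pi\in(\pi/2,\pi).
$$
Choose $\rho>0$ so that $\ka'=c'/\log^2n$, and let $b=\lfloor m^\alpha\rfloor$.

Divide $[0,1)$ into the {\it rounds} $I_i=[1-2^{1-i},1-2^{-i})$, $i\ges1$. (Compressing an infinite horizon into a finite one is a familiar device in counterexamples for backward equations; see \cite{FR}.) Divide each round into $2m+2$ equal subintervals. From the Brownian increments over these subintervals generate, one from each and in this order, independent variables
$$
O_i,\quad\delta^i_1,\ \e^i_1,\ \dots,\ \delta^i_m,\ \e^i_m,\quad\chi_i.
$$
Here $O_i$ is a Haar-distributed orthogonal $m\times m$ matrix, and $\chi_i\in\{0,1\}$ has mean $\theta$. We take $\delta^i_j=1$ for $j\les2b$. The other $\delta^i_j$ and all the $\e^i_j$ are the signs of their increments. Let $S$ be the union of the subintervals of the $\delta^i_j$, and define
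$$
\eta_i=O_i\diag(\e^i)\,\mH\diag(\delta^i)O_i^\top,\qquad
\nu=\min\{i:\chi_i=1\},\qquad\eta=\eta_\nu.
$$

Define $\eta_i(t),L_i,\Sigma_i$ from $\eta_i$ as we defined $\eta(t),L,\Sigma$ from $\eta$. Then $\E[\eta_i]=0$, and $L_i$ vanishes outside $I_i$. By Haar invariance and scaling, $\E\int L_iL_i^\top ds=\sigma I$ for some $\sigma\in[0,1]$ that does not depend on $i$.

Let $t\in S\cap I_i$. On $\{\nu<i\}$ we have $L(t)=0$. On $\{\nu\ges i\}$, independence gives
$$
\eta(t)=\theta\eta_i(t),\qquad L(t)=\theta L_i(t),\qquad
\Sigma(t)=\theta^2\Sigma_i(t)+\theta^2\sigma\sum_{j\ges1}(1-\theta)^jI.
$$
So during round $i$, on $\{\nu\ges i\}$, equation \eqref{limitSDE} becomes
\begin{equation}\label{roundSDE}
dZ=-\ka''L_i^\top[I+\ka''\Sigma_i(t)]^{-1}\eta_i(t)Z\,dW,\qquad
\ka''=\frac{\theta^2\ka'}{1+\ka'\theta(1-\theta)\sigma}.
\end{equation}
Its fundamental matrix over $I_i$ is $O_i\Phi_iO_i^\top$, where $\Phi_i$ is the fundamental matrix obtained when $O_i$ is replaced by $I$. The variables $O_i,\Phi_i,\chi_i$, $i\ges1$, are all independent. Since $\pi^{-1}\sqrt{\ka''}\log b\to\omega$ as $n\to\infty$, Lemma \ref{lem:growth} applies to $(b,\ka'')$.

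\medskip
{\bf Growth in one round.}
We claim that, for large $n$ and some $c_2>0$ independent of $n$,
\begin{equation}\label{Phi}
\|\Phi_i\|\ges\Lambda:=\frac{\zeta^{m-3b}}{\sqrt{2b}}\ges\exp(c_2m^{1-\alpha})\quad\hbox{a.s.}
\end{equation}
Replace $O_i$ by $I$ and drop the superscript $i$. Write
$$
h^j=\mH e_j,\qquad \mE_k=\diag(\e_1,\dots,\e_k,0,\dots,0),\qquad \delta_j(t)=\E_t[\delta_j].
$$
On the subinterval of $\delta_j$ we have
\begin{equation}\label{LdW}
L_i^\top dW=e_j(\mE_{j-1}h^j)^\top d\delta_j(t).
\end{equation}
Thus only the $j$th coordinate of $Z$ moves there, and it does not move if $j\les2b$.

Start \eqref{roundSDE} from $x_*=\sum_{j=1}^{2b}\zeta^je_j$. We show by induction that, for $2b\les k\les m-b$ and $t$ in the subinterval of $\delta_{k+1}$,
\begin{equation}\label{explicit}
Z(t)=\sum_{j=1}^k\zeta^j\delta_je_j+\zeta^{k+1}\delta_{k+1}(t)e_{k+1}.
\end{equation}
Put $q_k=\mE_k\sum_{j=1}^m\f^k_jh^j$. For these $k$, every nonzero term in \eqref{plan2} has both summation indices in $[1,m]$. Hence
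\begin{equation}\label{FOC}
\f^k_j=-\ka''\lan\mE_kh^j,q_k\ran,\qquad k<j\les m.
\end{equation}
By \eqref{LdW},
$$
\Sigma_i(t)=\sum_{j=k+1}^m\E_t\big[(\mE_{j-1}h^j)(\mE_{j-1}h^j)^\top\big]
-\delta_{k+1}(t)^2(\mE_kh^{k+1})(\mE_kh^{k+1})^\top.
$$
For $j>k$ we have $\mE_{j-1}q_k=\mE_kq_k$ and $\E_t[\mE_{j-1}]=\mE_k$. Using \eqref{FOC} and \eqref{plan1}, we find that the process \eqref{explicit} satisfies
\begin{equation}\label{constant}
[I+\ka''\Sigma_i(t)]q_k=\mE_k\Big(\sum_{j=1}^k\zeta^jh^j+\zeta^{k+1}\delta_{k+1}(t)^2h^{k+1}\Big)=\eta_i(t)Z(t).
\end{equation}
The right-hand side of \eqref{roundSDE} is therefore
$$
-\ka''\lan\mE_kh^{k+1},q_k\ran e_{k+1}\,d\delta_{k+1}(t)=\zeta^{k+1}e_{k+1}\,d\delta_{k+1}(t).
$$
This proves \eqref{explicit}, by uniqueness. It follows that $|\Phi_ix_*|\ges\zeta^{m-b}$. Since $|x_*|\les\sqrt{2b}\,\zeta^{2b}$, we obtain \eqref{Phi}.

\begin{proof}[Proof of Theorem \ref{thm:example}]
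For unit vectors $e,e'$ and $p\les2$,
$$
\E|\lan e,O_i^\top e'\ran|^p\ges\E|\lan e,O_i^\top e'\ran|^2=1/m.
$$
Condition on $\Phi_i$, and take for $e$ a leading right singular vector of $\Phi_i$. This gives $\E|O_i\Phi_iO_i^\top x|^p\ges\Lambda^p|x|^p/m$ for all $x\in\R^m$. By independence,
$$
\E|Z(1)|^p\ges\sum_{i\ges1}\theta(1-\theta)^{i-1}(\Lambda^p/m)^i.
$$
For large $n$ this series diverges, by \eqref{Phi}. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}(ii)]
Take $m=N$ and $n=2N$, and use a single round without rotation, that is, $\theta=1$ and $O_1=I$. Then $\ka''=\ka'$, and Lemma \ref{lem:growth} applies with $\omega=\alpha\sqrt{c'}/\pi$. Let $\D$ consist of $0$, $T$, and the left endpoints of the subintervals of $\delta_2,\dots,\delta_m$. Start from $(x_*,0)$.

By \eqref{opt} and \eqref{constant}, the na\"{\i}ve state again follows \eqref{explicit}. Its cost is at least $\Lambda^2|x_*|^2$. The optimal cost lies between $|x_*|^2$ and $(1+\ka)|x_*|^2$. So any $\epsilon\in(0,1-\alpha)$ will do.
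\end{proof}

\begin{remark}\label{rem:two}
The derivation of \eqref{roundSDE} also applies with $m=1$ and $\eta_i=\e^i(1+a\delta^i)/2$, where $0<a<1$ and the sign $\e^i$ is generated before the sign $\delta^i$. Take $\theta=1/2$ and $\ka'=32/a$. Then $\sigma=a^2/4$ and $\ka''=8/(a+2a^2)$, and \eqref{roundSDE} reads
$$
dZ=-\frac{\ka''a(1+a\delta(t))}{4+\ka''a^2(1-\delta(t)^2)}\,Z\,d\delta(t).
$$
The fraction tends to $2$ uniformly as $a\to0$. The total quadratic variation $\tau$ of $\delta(\cdot)$ is the exit time of a Brownian motion from $(-1,1)$, and it is independent of the exit point $\delta$. By Fatou's lemma,
$$
\liminf_{a\to0}\E[\Phi_i^2]\ges\E[e^{-4\delta-4\tau}]=\frac{\cosh4}{\cosh\sqrt8}>2.
$$
Hence $\E|Z(1)|^2=\sum_{i\ges1}(\E[\Phi_1^2]/2)^i=\infty$ for small $a$. Adding idle coordinates, we get $\ka^*(n)<\infty$ for all $n\ges2$.
\end{remark}

\section{Na\"{\i}ve Controls: A Saddle Point Approach}\label{sec:saddle}

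Assume (H1)--(H2) and \eqref{kr}. Put $\lambda=\sqrt\ka$, and write $\bar G=\ka F^\top F$ with $F\in\R^{r\times n}$. Then $F^\top F\les G$. Let $\sY=L^2_{\cF_T}(\Omega;\R^r)$.

Give $\sU$ any inner product equivalent to the usual one. Let $P_t$ be the orthogonal projection onto the controls that vanish on $[0,t)$. We regard $\sY$ as a subspace of $\sU\oplus\sY$, and set
$$
\cQ_t=P_t\oplus\E_t.
$$
The map $t\mapsto\cQ_t$ is strongly continuous, and $\cQ_T$ is the projection onto $\sY$. For a partition $\D$, define on $\sY$ the orthogonal projections
$$
\dD_0=\E_0,\qquad \dD_k=\E_{t_k}-\E_{t_{k-1}},\quad 1\les k\les N.
$$

\medskip
{\bf The representation.}
Let $J^0(u)$ be $J(0,x;u)$ with the $\bar G$ term removed, and let $u^0$ be its minimizer. There are bounded operators $\cM,\cL$, with $\cM$ self-adjoint and coercive, and an element $y\in\sY$, such that
\begin{equation}\label{J0}
J^0(u)=J^0(u^0)+\lan\cM(u-u^0),u-u^0\ran,\qquad FX(T)=y+\cL(u-u^0).
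\end{equation}
Note that $\|y\|^2\les J^0(u^0)$. By the flow property of \eqref{state}, optimizing at time $t$ amounts to minimizing
\begin{equation}\label{Jt}
\mathcal J_t(u)=J^0(u)+\ka\|\E_t[FX(T)]\|^2
\end{equation}
with $u|_{[0,t)}$ fixed. In terms of $w=(u-u^0,\lambda\E_t[FX(T)])$, the optimality condition is
\begin{equation}\label{saddle}
\cQ_t(\cS w+\lambda y)=0,\qquad
\cS=\begin{pmatrix}\cM&\lambda\cL^*\\ \lambda\cL&-I\end{pmatrix}.
\end{equation}
We have $\lan\cS(u,q),(u,-q)\ran=\lan\cM u,u\ran+\|q\|^2$. So the self-adjoint operator $\cQ_t\cS\cQ_t$ is invertible on the range of $\cQ_t$, uniformly in $t$. Its inverse, extended by zero, is
$$
\cR_t=(\cQ_t\cS\cQ_t+I-\cQ_t)^{-1}\cQ_t.
$$
This family is uniformly bounded and strongly continuous. Define
\begin{equation}\label{GN}
\cG_\D=-\sum_{k=0}^N\cR_{t_k}\dD_k:\ \sY\to\sU\oplus\sY,\qquad
\cN_\D=-\cQ_T\cS\cG_\D:\ \sY\to\sY.
\end{equation}

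\begin{lemma}\label{lem:rep}
With respect to $\dD_0,\dots,\dD_N$, the operator $\cN_\D$ is lower triangular with identity diagonal. Moreover, $\h u_\D-u^0$ is the $\sU$-component of $\lambda\cG_\D\cN_\D^{-1}y$.
\end{lemma}

\begin{proof}
Since $\cQ_t\cS\cR_t=\cQ_t$, we have $\E_{t_k}\cN_\D\dD_k=\dD_k$. This is the first assertion.

Let $w_k$ correspond to the plan made at $t_k$, including the controls already used. At $t_N=T$ the plan is $\h u_\D$. Set $w_{-1}=0$. Then $w_k-w_{k-1}$ lies in the range of $\cQ_{t_k}$. The element
$$
v_k=\cQ_{t_k}(\cS w_{k-1}+\lambda y)
$$
lies in the range of $\dD_k$. This is clear for $k=0$, and follows from \eqref{saddle} at $t_{k-1}$ for $k\ges1$. By \eqref{saddle} at $t_k$, we get $w_k-w_{k-1}=-\cR_{t_k}v_k$. Thus $w_N=\cG_\D v$ with $v=\sum_kv_k$. Finally, \eqref{saddle} at $T$ says that $\cN_\D v=\lambda y$.
\end{proof}

\medskip
{\bf The energy inner product.}
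For the rest of this section, take the quadratic part of $J^0$ as the inner product on $\sU$. Then $\cM=I$ and $\|\cL\|\les1$. On $\E_t\sY$ define
$$
M_t=\E_t\cL P_t\cL^*,\qquad\Theta_t=(I+\ka M_t)^{-1}.
$$
Note that $0\les M_t\les I$. Direct substitution gives $\cR_tv=(\lambda P_t\cL^*\Theta_tv,-\Theta_tv)$ for $v\in\E_t\sY$. Hence
\begin{equation}\label{ab}
\begin{gathered}
\cG_\D=(-\bfb_\D,\bfa_\D),\qquad\cN_\D=\bfa_\D+\lambda\cL\bfb_\D,\\
\bfa_\D=\sum_{k=0}^N\Theta_{t_k}\dD_k,\qquad
\bfb_\D=\lambda\sum_{k=0}^NP_{t_k}\cL^*\Theta_{t_k}\dD_k.
\end{gathered}
\end{equation}
The next estimate holds for all $\ka$, in all dimensions.

\begin{lemma}\label{lem:contraction}
For every Hilbert--Schmidt operator $\cW$ on $\sU\oplus\sY$,
\begin{equation}\label{HS}
\sum_{k=0}^N\|\cW\cR_{t_k}\dD_k\|^2\les\|\cW\|_{\rm HS}^2.
\end{equation}
Moreover, $\cG_\D$, $\bfa_\D$ and $\bfb_\D$ are contractions.
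\end{lemma}

\begin{proof}
For $\phi\in\sU\oplus\sY$, the function $2\lan\phi,w\ran-\lan\cS w,w\ran$ of $w=(u,q)$ is concave in $u$ and convex in $q$. Its saddle point on the range of $\cQ_t$ is $\cR_t\phi$. So
$$
\lan\cR_t\phi,\phi\ran=\max_{u\in P_t\sU}\ \min_{q\in\E_t\sY}\big\{2\lan\phi,w\ran-\lan\cS w,w\ran\big\}.
$$
As $t$ increases, the maximizer's space shrinks and the minimizer's space grows. Therefore $\cR_t$ is nonincreasing. Set $\cR_{t_{-1}}=I\oplus0$, which corresponds to the spaces $\sU$ and $\{0\}$. Since $\cR_T=0\oplus(-I)$,
$$
\cB_k:=\cR_{t_{k-1}}-\cR_{t_k}\ges0,\qquad\sum_{k=0}^N\cB_k=I.
$$
Also $\cR_{t_{k-1}}\dD_k=0$ and $\cB_k^2\les\cB_k$. It follows that
$$
\|\cW\cR_{t_k}\dD_k\|^2\les\|\cW\cB_k\|^2_{\rm HS}\les\tr(\cW\cB_k\cW^*).
$$
Summing proves \eqref{HS}. The Cauchy--Schwarz inequality then gives $\|\cW\cG_\D v\|\les\|\cW\|_{\rm HS}\|v\|$. Take for $\cW$ the projection onto the span of $\cG_\D v$.
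\end{proof}

To bound $\cN_\D^{-1}$, we treat $\ka$ as a complex variable. Let $\vartheta(z)=\max_{0\les a\les1}|1+az|^{-1}$. Let $\sA_r$ be the class of analytic functions $f$ on $\mathbb C\setminus(-\infty,-1]$ that are real on $(-1,\infty)$ and satisfy
\begin{equation}\label{class}
f(0)=1,\qquad |f|\les1\ \hbox{ on }[0,\infty),\qquad
|f(z)|\les3\sqrt r\,(1+|z|)\vartheta(z)^2.
\end{equation}
Put $\gamma(\ka,r)=\inf_{f\in\sA_r}f(\ka)$. The following lemma is proved in Appendix A2.

\begin{lemma}\label{lem:cos}
For fixed $r$, we have $\gamma(\ka,r)\to1$ as $\ka\downarrow0$. For $0<c<\pi^4/4$,
$$
\liminf_{r\to\infty}\gamma(c/\log^2r,r)\ges\cos(\sqrt c/\pi)>0.
$$
\end{lemma}

For a unit vector $v\in\sY$, consider
\begin{equation}\label{fv}
f_v(z)=\sum_{k=0}^N\E\big[v^\top(I+zM_{t_k})^{-1}\dD_kv\big].
\end{equation}
Then $f_v(\ka)=\lan\bfa_\D v,v\ran$ and $f_v(0)=1$. Lemma \ref{lem:contraction} holds for every $\lambda\ges0$ with $\cL$ fixed, so $|f_v|\les1$ on $[0,\infty)$. Only the last condition in \eqref{class} remains to be checked. If $f_v\in\sA_j$ for all unit vectors $v$, then \eqref{ab} gives
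\begin{equation}\label{coercive}
\lan\cN_\D v,v\ran\ges\big(\gamma(\ka,j)-\sqrt\ka\big)\|v\|^2,\qquad v\in\sY.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:price}(i)]
Take $r=n$ in \eqref{kr}. We have $|f_v(z)|\les\vartheta(z)\sum_k\|\dD_kv\|\les\vartheta(z)\sqrt{N+1}$, and $\vartheta\ges1$. So \eqref{coercive} holds with $j=N$. For $\ka=c/\log^2N$ and large $N$, Lemma \ref{lem:cos} yields $\|\cN_\D^{-1}\|\les K$, where $K$ depends only on $c$. By Lemmas \ref{lem:rep} and \ref{lem:contraction}, $\|\h u_\D-u^0\|^2\les K^2\ka J^0(u^0)$. Hence
$$
J(0,x;\h u_\D)\les(1+\ka)J^0(\h u_\D)\les(1+\ka)(1+K^2\ka)J^0(u^0).
$$
Since $J^0(u^0)\les\inf_uJ(0,x;u)$, the result follows.
\end{proof}

\begin{remark}
The equilibria of the multi-person game in \cite{Yong17,WY} do not blow up in our setting. The monotonicity argument of those papers applies, because $\mathcal J_t$ in \eqref{Jt} is nondecreasing in $t$. Let $u^{(k)}$ agree with $u^0$ before $t_k$ and follow the backward-induction equilibrium afterwards. Then
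$$
\mathcal J_{t_k}(u^{(k)})\les\mathcal J_{t_k}(u^{(k+1)})\les\mathcal J_{t_{k+1}}(u^{(k+1)}).
$$
So for every partition and every $\ka$, the equilibrium cost is at most $\mathcal J_T(u^0)\les(1+\ka)\inf_uJ(0,x;u)$.
\end{remark}

\section{Convergence of Na\"{\i}ve Controls}\label{sec:conv}

By Lemma \ref{lem:cos}, Theorem \ref{thm:exist} follows once we show that $(\ka,r)$ is admissible whenever
\begin{equation}\label{small}
\gamma(\ka,r)>\sqrt\ka.
\end{equation}
Assume \eqref{small}. We first treat the problem with $\ti A,\ti C,\ti Q,\ti G$ set to zero, using its energy inner product. The expectation terms are restored in the last step.

We need two standard scalar inequalities. Let $c_k\ges0$ be adapted to $(\cF_{t_k})$, with $\E_{t_j}\sum_{k\ges j}c_k\les K$ for all $j$. Then, for every adapted sequence $(g_k)$,
\begin{equation}\label{carleson}
\E\sum_kc_k|g_k|^2\les K\,\E\max_k|g_k|^2,\qquad\E\Big(\sum_kc_k\Big)^4\les24K^4.
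\end{equation}
For the first, replace $|g_k|^2$ by its running maximum and sum by parts. For the second, order the four indices and condition successively.

\medskip
{\bf A bound independent of the partition.}
Let $\chi$ be a bounded $\cF_t$-measurable scalar, and let $u\in P_t\sU$. Without expectation terms, the state generated from zero by $\chi u$ is $\chi$ times the state generated by $u$. Thus multiplication by $\chi$ is self-adjoint on $P_t\sU$, and $\cL(\chi u)=\chi\cL u$. Taking adjoints gives $P_t\cL^*(\chi v)=\chi P_t\cL^*v$.

Consequently $M_t$ is multiplication by an $\cF_t$-measurable symmetric $r\times r$ matrix, which we also denote by $M_t$. It satisfies $0\les M_t\les I$ and $M_T=0$. For $s\les t$ and $v\in\E_s\sY$,
\begin{equation}\label{super}
\|(P_s-P_t)\cL^*v\|^2=\E\lan(M_s-\E_s[M_t])v,v\ran.
\end{equation}
So $M$ is a matrix supermartingale. Its mean is continuous, and we choose a c\`adl\`ag version. Then $M$ and $\Theta$ are semimartingales.

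Let $Y_k=I-M_{t_k}$ and $c_k=|Y_k-Y_{k-1}|^2$, with $c_0=0$. We have
$$
\tr Y_k^2-\tr Y_{k-1}^2=c_k+2\tr[Y_{k-1}(Y_k-Y_{k-1})].
$$
The last term has nonnegative conditional expectation given $\cF_{t_{k-1}}$. Since $\tr Y_N^2=r$ and $c_j\les r$, we obtain
\begin{equation}\label{BMO}
\E_{t_j}\sum_{k\ges j}c_k\les2r.
\end{equation}
Write $U_k=(I+zM_{t_k})^{-1}$ and $U_{-1}=U_0$. Then \eqref{fv} becomes
$$
f_v(z)=\E\Big[v^\top\sum_kU_{k-1}\dD_kv\Big]+\sum_k\E\big[(\E_{t_k}v)^\top(U_k-U_{k-1})\dD_kv\big].
$$
The first sum is a martingale transform, so the first term has modulus at most $\vartheta(z)$. By the resolvent identity, $\|U_k-U_{k-1}\|\les|z|\vartheta(z)^2\sqrt{c_k}$ pointwise. By \eqref{carleson}, \eqref{BMO} and Doob's inequality, the second term has modulus at most
$$
|z|\vartheta(z)^2\Big(\E\sum_kc_k|\E_{t_k}v|^2\Big)^{1/2}\les\sqrt{8r}\,|z|\vartheta(z)^2.
$$
Hence $f_v\in\sA_r$, and \eqref{coercive} holds with $j=r$ for every partition.

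\medskip
{\bf Strong convergence.}
We show that $\bfa_\D v$ and $\bfb_\D v$ converge as $\|\D\|\to0$. Since these operators are contractions, we may assume that $v$ is bounded. Let $v(t)=\E_t[v]$, which is a continuous martingale, and put
$$
\mu_\D(t)=\sum_{t_k\les t}\Theta_{t_k}\dD_kv.
$$
For $k\ges1$ write $\Theta_{t_k}=\Theta_{t_{k-1}}+(\Theta_{t_k}-\Theta_{t_{k-1}})$. By the Riemann sum approximations of stochastic integrals and covariations \cite[Sections II.5--II.6]{Protter}, $\mu_\D$ converges uniformly in probability to the continuous process
$$
\mu(t)=\Theta_0v(0)+\int_0^t\Theta_{s-}\,dv(s)+\int_{(0,t]}d[\Theta,v](s).
$$
The variable $\sup_t|\mu_\D(t)|$ is at most the maximum of a martingale transform of $v$ with multipliers of norm at most $1$, plus
$$
\ka\Big(\sum_kc_k\Big)^{1/2}\Big(\sum_k|\dD_kv|^2\Big)^{1/2}.
$$
By Burkholder's inequalities and \eqref{carleson}, it is bounded in $L^4$ uniformly in $\D$. Therefore
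\begin{equation}\label{S2}
\E\sup_t|\mu_\D(t)-\mu(t)|^2\to0.
\end{equation}
In particular, $\bfa_\D v=\mu_\D(T)$ converges.

Next let $(s_j)$ be the common refinement of two partitions $\D$ and $\D'$. Since $P_T=0$, summation by parts gives
$$
\bfb_\D v-\bfb_{\D'}v=\lambda\sum_j(P_{s_j}-P_{s_{j+1}})\cL^*[\mu_\D(s_j)-\mu_{\D'}(s_j)].
$$
The summands are orthogonal. The nonnegative variables $\tr(M_{s_j}-\E_{s_j}[M_{s_{j+1}}])$ have conditional tail sums at most $r$. By \eqref{super} and \eqref{carleson},
$$
\|\bfb_\D v-\bfb_{\D'}v\|^2\les\ka r\,\E\sup_t|\mu_\D(t)-\mu_{\D'}(t)|^2.
$$
By \eqref{S2}, $\bfb_\D v$ converges. Thus $\cG_\D$ and $\cN_\D$ have strong limits $\cG$ and $\cN$. By \eqref{coercive} and \eqref{small}, the inverses $\cN_\D^{-1}$ are uniformly bounded, and $\cN$ is coercive, hence invertible.

\medskip
{\bf Restoring the expectation terms.}
We keep the same inner product, and mark the operators of the full problem with a prime. Let $X^u$ and $X'^u$ be the states generated from zero by $u$, without and with the expectation terms. Consider
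$$
\cE u=\big(\E[X'^u(\cdot)],\E[X'^u(T)]\big)\in L^2(0,T;\R^n)\oplus\R^n.
$$
The maps $u\mapsto\E[X'^u(s)]$ have rank at most $n$ and are bounded uniformly in $s$. So $\cE$ is Hilbert--Schmidt. The difference $X'^u-X^u$ solves a linear equation with sources $\ti A\E[X'^u]$ and $\ti C\E[X'^u]$, so it is a bounded linear function of $\cE u$. The additional cost terms also factor through $\cE$. It follows that $\cM'-I$ and $\cL'-\cL$ are Hilbert--Schmidt, and so is
$$
\cW=\cS'-\cS.
$$
The identity $\cR_t-\cR'_t=\cR'_t\cW\cR_t$ and \eqref{GN} give
\begin{align}
\cG'_\D&=\cG_\D+\sum_k\cR'_{t_k}\cW\cR_{t_k}\dD_k,\label{Gprime}\\
\cN'_\D&=\cN_\D+\sum_k\cQ_T(I-\cS'\cR'_{t_k})\cW\cR_{t_k}\dD_k.\label{Nprime}
\end{align}

We first show that the sum in \eqref{Gprime} converges strongly. Keep the family $\cR'_t$ fixed. By \eqref{HS}, the sum has norm at most $\sup_t\|\cR'_t\|\,\|\cW\|_{\rm HS}$. So it suffices to treat a rank-one operator $\cW=\lan\phi,\cdot\ran\psi$. Applied to $v$, the sum is then
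$$
-\sum_k\lan\phi,\cG_\D\dD_kv\ran\,\cR'_{t_k}\psi,\qquad\hbox{where}\quad
\sum_k|\lan\phi,\cG_\D\dD_kv\ran|\les\|\phi\|\|v\|.
$$
The continuous function $t\mapsto\cR'_t\psi$ is a uniform limit of finite sums of functions ${\bf1}_{[0,s]}(t)\psi_0$. For each $s$,
$$
\sum_{t_k\les s}\lan\phi,\cG_\D\dD_kv\ran\to\lan\phi,\cG\E_s[v]\ran.
$$
This proves the convergence. Hence $\cG'_\D$ and $\cN'_\D=-\cQ_T\cS'\cG'_\D$ have strong limits $\cG'$ and $\cN'$.

It remains to control the inverses. By Lemma \ref{lem:rep}, the operator $\cV_\D=\cN_\D^{-1}(\cN'_\D-\cN_\D)$ is strictly lower triangular. By \eqref{Nprime} and \eqref{HS}, there is a $K$ independent of $\D$ such that
$$
\|\cV_\D\|^2\les\sum_k\|\cV_\D\dD_k\|^2\les K.
$$
Group the indices into consecutive blocks, ending a block as soon as its share of this sum exceeds $1/4$. There are at most $4K+1$ blocks. By strict triangularity, the last column of each diagonal block of $\cV_\D$ is zero. So each diagonal block has norm at most $1/2$. Forward substitution over the blocks now bounds $(I+s\cV_\D)^{-1}$ uniformly in $\D$ and $s\in[0,1]$.

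Thus the operators $(1-s)\cN_\D+s\cN'_\D=\cN_\D(I+s\cV_\D)$ are uniformly bounded below. The same is true of their limits $(1-s)\cN+s\cN'$. Since $\cN$ is invertible, the method of continuity shows that $\cN'$ is invertible. Finally,
$$
(\cN'_\D)^{-1}-(\cN')^{-1}=(\cN'_\D)^{-1}(\cN'-\cN'_\D)(\cN')^{-1}\to0\quad\hbox{strongly}.
$$
By Lemma \ref{lem:rep}, applied to the full problem, $\h u_\D$ converges in $\sU$. This proves Theorem \ref{thm:exist}. \qed

\section{Conclusions}

Boundedness and the standard positivity conditions guarantee a na\"{\i}ve solution for deterministic coefficients, but not for random ones. For \eqref{state}--\eqref{cost}, the bound $\bar G\les\ka G$ restores existence up to $\ka\sim\pi^4/(4\log^2n)$, and this cannot be improved asymptotically. We mention two questions that are not settled here.

\medskip
$\bullet$ The model of \cite{WY} also allows $\E_t$ in the dynamics and in the running cost. Theorem \ref{thm:example} is a counterexample for the random-coefficient version of that larger model, but our positive results do not cover these additional terms.

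\medskip
$\bullet$ We have not determined the exact value of $\ka^*(n)$ for any fixed $n$.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{A1: Proof of Lemma \ref{lem:growth}}

Let $\ell=\pi^{-1}\log b$, so that $\sqrt\ka\,\ell\to\omega$. Consider the matrices
$$
\Gamma_{ij}=h_{i+j+1},\qquad V_{ij}=\frac{{\bf1}_{\{j>i\}}}{\pi(j+1)},\qquad0\les i,j<b,
$$
and let $\|\cdot\|_\infty$ denote the largest absolute row sum. Since $|h_s-1/(\pi s)|\les1/(\pi b)$ for $s\ges1$,
$$
\pi\sum_j|\Gamma_{ij}-V_{ij}|\les1+\sum_{j\les i}\frac1{i+j+1}+\sum_{j>i}\frac{i}{(j+1)^2}\les3.
$$
So $\|\Gamma-V\|_\infty\les1$. The largest row sum of $V^q$ is that of row $0$. It equals the $q$th elementary symmetric function of the numbers $1/(\pi j)$, $2\les j\les b$, and is therefore at most $\ell^q/q!$. Hence $\|(I+\ka V^2)^{-1}\|_\infty\les\cosh(\sqrt\ka\,\ell)$, and the sum of row $0$ of $(I+\ka V^2)^{-1}$ is
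$$
\operatorname{Re}\prod_{j=2}^b\Big(1+\frac{{\rm i}\sqrt\ka}{\pi j}\Big)\longrightarrow\cos\omega.
$$
Also $\ka\|\Gamma^2-V^2\|_\infty\les\ka(2\ell+1)\to0$. By a Neumann series,
$$
\|(I+\ka\Gamma^2)^{-1}-(I+\ka V^2)^{-1}\|_\infty\to0.
$$
Let $\mu$ be column $0$ of the symmetric positive definite matrix $(I+\ka\Gamma^2)^{-1}$. We have shown that
\begin{equation}\label{mu}
\mu_0>0,\qquad\sum_i|\mu_i|=O(1),\qquad\sum_i\mu_i\to\cos\omega<0.
\end{equation}
Put $\beta=-\ka\Gamma\mu$, and extend $\mu$ and $\beta$ by zero to $\mathbb Z$. For all $i\ges0$,
\begin{equation}\label{mubeta}
\beta_i=-\ka\sum_jh_{i+j+1}\mu_j,\qquad\mu_i-\sum_jh_{i+j+1}\beta_j={\bf1}_{\{i=0\}}.
\end{equation}

Define $g_s=\mu_{-s}-\sum_jh_{j+1-s}\beta_j$. By \eqref{mubeta}, $g_0=1$ and $g_s=0$ for $s<0$. Also $g_s=0$ for $s\ges2b$. So $g(w)=\sum_sg_sw^s$ is a real polynomial of degree less than $2b$, with $g(0)=1$. Since $h$ is odd and $\sum_s|h_s|\les2\ell+1$,
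$$
g(1)=\sum_i\mu_i,\qquad\sum_s|g_s|\les\big[1+\ka(2\ell+1)^2\big]\sum_i|\mu_i|=O(1).
$$
By \eqref{mu}, $g$ eventually has a root in $(0,1)$. We call it $1/\zeta$. On $[0,1]$ we have $g'=O(b)$, while $|g(1)|$ stays away from zero. Hence $\zeta\ges1+c_1/b$ for some fixed $c_1>0$.

Now define the finite sums
$$
\f^k_j=\sum_{i\les k}\zeta^i\beta_{j-i-1},\qquad\psi^k_l=\sum_{i\les k}\zeta^i\mu_{i-l}.
$$
Then $\psi^k_l=0$ for $l>k$. For $l\les k$,
$$
\psi^k_l-\sum_jh_{j-l}\f^k_j=\sum_{i\les k}\zeta^ig_{l-i}=\zeta^lg(1/\zeta)=0.
$$
For $j>k$, the first identity in \eqref{mubeta} gives $\f^k_j=-\ka\sum_lh_{j-l}\psi^k_l$. Together these prove \eqref{plan2}.

For $j\les k+1$ we have $\f^k_j=a\zeta^j$, where $a=\sum_i\zeta^{-i-1}\beta_i$. Suppose that $a=0$. Then $\f^k$ has finite support in $\{j>k\}$, and the last two identities give
$$
\sum_j(\f^k_j)^2=-\ka\sum_{l\les k}(\psi^k_l)^2.
$$
This contradicts $\psi^k_k=\zeta^k\mu_0>0$. So $a\ne0$, and dividing by $a$ yields \eqref{plan1}. \qed

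\subsection*{A2: Proof of Lemma \ref{lem:cos}}

For fixed $r$, the class $\sA_r$ is uniformly bounded on $|z|\les1/2$. The first assertion follows from Cauchy's estimates.

For the second, we use the inequality of Duffin--Schaeffer \cite{DS}; see also \cite[Section 11.4]{Boas}. It states that if $g$ is entire of exponential type at most $1$, real on $\R$, and $|g|\les1$ on $\R$, then $g'^2+g^2\les1$ on $\R$. In that case $\arccos g$ is $1$-Lipschitz. So if $g(0)=1$, then
\begin{equation}\label{DS}
g(\omega)\ges\cos\omega,\qquad0\les\omega\les\pi.
\end{equation}

Fix $0<\beta<\pi/2$. The function $\sinh$ maps the strip $|\operatorname{Im}w|\les\beta$ onto
$$
\{\xi_1+{\rm i}\xi_2:\ \xi_2^2\les\sin^2\beta+\xi_1^2\tan^2\beta\},
$$
which is star-shaped about $0$. Thus, for $w$ in the strip and $a\in[0,1]$, there is a $w'$ in the strip with
$$
|1+a\sinh^2w|=|\cosh w'|^2\ges\cos^2\beta.
$$
In particular, $\sinh^2w\notin(-\infty,-1]$ and $\vartheta(\sinh^2w)\les\cos^{-2}\beta$.

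For $f\in\sA_r$, the function
$$
f^\sharp(w)=\frac{f(\sinh^2w)}{\cosh^2w}
$$
is therefore analytic for $|\operatorname{Im}w|<\pi/2$. By \eqref{class}, it is bounded by $1$ on $\R$, and by $K_\beta\sqrt r$ on $|\operatorname{Im}w|\les\beta$, where $K_\beta=9\cos^{-6}\beta$. The three lines theorem gives
\begin{equation}\label{three}
|f^\sharp(w)|\les(K_\beta\sqrt r)^{|\operatorname{Im}w|/\beta},\qquad|\operatorname{Im}w|\les\beta.
\end{equation}

Take any $f_r\in\sA_r$, and put $g_r(\tau)=f_r^\sharp(\pi\tau/\log r)$. By \eqref{three}, for each $\beta$ we have, uniformly on compact sets,
$$
\limsup_{r\to\infty}|g_r(\tau)|\les\exp\Big(\frac{\pi}{2\beta}|\operatorname{Im}\tau|\Big).
$$
By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly to an entire function $g$. Letting $\beta\uparrow\pi/2$ shows that $|g(\tau)|\les e^{|\operatorname{Im}\tau|}$. Also $g$ is real on $\R$, and $g(0)=1$. So \eqref{DS} applies.

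Finally, write $c/\log^2r=\sinh^2(\pi\tau_r/\log r)$ with $\tau_r>0$. Then $\tau_r\to\sqrt c/\pi<\pi/2$, and along the subsequence
$$
f_r(c/\log^2r)=(1+c/\log^2r)\,g_r(\tau_r)\longrightarrow g(\sqrt c/\pi)\ges\cos(\sqrt c/\pi).
$$
Since the $f_r$ and the first subsequence were arbitrary, the lemma follows. \qed

\end{document}
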